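\documentclass[journal,12pt,draftcls,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hold}{\mathcal{S}}

\begin{document}
\title{An Approximate Min--Max Theorem for the Savings of Multi-Sender Unicast Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-sender unicast index coding, $N$ messages are spread over $k\ge2$ senders, and each message is requested by one receiver, which hears all senders. A code of broadcast rate $\ell$ saves $N-\ell$ transmissions. Formulas for the optimal rate in terms of single-sender sub-problems are known only when the sub-problems interact in special ways. This paper gives an approximate formula for the optimal savings that holds for every side-information digraph and every placement of the messages, with non-linear codes allowed. We define a lower bound $L$ on the rate as a maximum of sums of single-sender rates of induced sub-problems. We prove that the optimal savings lie between $(N-L)/\kappa$ and $N-L$, where $\kappa$ does not depend on $N$ or on the side-information. One can take $\kappa=3.15$ for two senders, and also for any number of senders if each message is either private or common to all. For laminar placements of depth $h$ one can take $\kappa=2+4\ln(h+1)$, and for arbitrary placements $\kappa=8k\ln k$. For this bound $L$, the last factor is optimal up to a factor $O(\log k)$. The codes have zero error, and the converse allows vanishing error. The main coding tool lets senders that never hear one another run a common non-linear code. As a consequence, for every fixed $k$, codes that combine at most two bits at a time achieve the optimal savings up to a factor $O(\log N\log\log N)$.
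\end{abstract}

\section{Introduction}
In index coding~\cite{birk,baryossef}, a sender broadcasts to receivers that already hold some of the messages, and it uses this side-information to shorten the broadcast. In caching networks and distributed storage, the messages are often spread over several senders. Each sender can then combine only the messages that it holds, and the cost is the total length of all broadcasts.

Even the single-sender problem is hard: comparing its optimal rate with a given integer was recently reported to be undecidable~\cite{undec}. It is therefore natural to treat single-sender rates as given, and to ask what else is needed to understand several senders. Thapa, Ong, Johnson and Li~\cite{thapa} proposed this program for two-sender unicast index coding (TSUIC). Among the problems that they left open are general side-information and general placements of messages among more senders.

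We treat both problems together, and measure a code by its \emph{savings} over uncoded transmission. For the rate itself a factor-$k$ estimate is trivial, because the senders can code separately. That estimate can lose all the savings. Indeed, the savings of a two-sender problem can be zero when a single sender would save $N/2$, and they can be $N/3$ when separate coding saves nothing (Example~\ref{ex:three}).

\subsection{Prior works}
Ong, Ho and Lim~\cite{ong} introduced multi-sender index coding and bounded the rate when each receiver knows a single message. Thapa, Ong and Johnson~\cite{thapa16} adapted several graph-based schemes to two senders, and showed that the problem splits when there are no common messages. Inner bounds from composite coding and outer bounds from polymatroids were developed in~\cite{sadeghi,li,liu}. They agree on many small instances. Porter and Wootters~\cite{porter} compared centralized and distributed linear codes when the receivers are also the senders.

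The closest work is that of Thapa et al.~\cite{thapa}. They divide a TSUIC problem into two private sub-problems and a common one. They find the rate when the interactions among the three are acyclic, and when no receiver of a common message knows a private message. They extend the second case to many senders with one common pool of messages. They also solve most \emph{fully-participated} cases, in which all or none of the possible arcs from one sub-problem to another are present. Arunachala, Aggarwal and Rajan completed the fully-participated two-sender cases~\cite{aru1}. They also studied linear rates, with some extensions to more senders~\cite{aru2}.

For one sender, savings were studied by Chaudhry et al.~\cite{chaudhry} under the name of complementary index coding. By a theorem of Seymour~\cite{seymour}, fractional packings of cycles achieve the single-sender savings up to a factor $O(\log N\log\log N)$. We know of no earlier guarantee of this kind for all two-sender problems.

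\subsection{Our work and contributions}
Three elementary operations give lower bounds on a multi-sender rate. One can delete a message, remove a set of receivers that know nothing outside the set, or separate groups of senders that share no message. They are versions of arguments in~\cite{tahmasbi,thapa16,thapa}. We show that, up to a factor that depends only on the placement, these operations account for every obstruction to saving transmissions. Let $L$ be the best bound that they produce.
\begin{enumerate}
\item \textbf{A formula for the savings of all two-sender problems, within a factor $3.15$ (Theorem~\ref{thm:pool}):} It involves only single-sender rates of induced sub-problems. The same factor holds for any number of senders if each message is private or common to all.
\item \textbf{A formula for arbitrary placements, within a factor $8k\ln k$ (Theorem~\ref{thm:general}):} For laminar placements the factor is logarithmic in the depth.
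\item \textbf{A nearly matching example (Theorem~\ref{thm:gap}):} For every odd $k\ge5$, the quantity $N-L$ can exceed the savings by a factor $(k+1)/4$.
\item \textbf{A limit on the benefit of errors and of complicated codes (Corollaries~\ref{cor:ve} and~\ref{cor:xor}):} For fixed $k$, allowing vanishing error multiplies the savings by at most a constant, and pairwise XORs come within a factor $O(\log N\log\log N)$ of the optimum.
\end{enumerate}
The new coding steps are Lemmas~\ref{lem:route} and~\ref{lem:join}. The first moves the content of an arbitrary single-sender code to messages that senders share. The second lets senders use that code together without agreeing on a codeword. It relies on the permutation symmetry of type classes, an idea familiar from Chan and Yeung~\cite{chan}. These constructions are matched to the converse by linear programming duality and region growing, a technique from approximation algorithms~\cite{gvy,bartal}.

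\section{Problem Definitions and Graphical Representation}
\subsection{Problem setup}
Let $V=\{1,\dots,N\}$. For each $v\in V$ there is a message $x_v\in\{0,1\}^{t_v}$ and a receiver that requests it. The side-information digraph $D$ has vertex set $V$ and no loops. Receiver $v$ knows $x_w$ for all $w$ in its out-neighborhood $N^+(v)$. There are $k\ge2$ senders. Sender $j$ holds the messages indexed by $\M_j\subseteq V$, and every message has a holder. We call $\M=(\M_1,\dots,\M_k)$ the \emph{placement}. We write $x_W=(x_v)_{v\in W}$, and $\log$ has base two.

\begin{Definition}[Index code]
In an index code, sender $j$ broadcasts a $p_j$-bit function of $x_{\M_j}$. For every message tuple, each receiver $v$ must recover $x_v$ from all broadcasts and $x_{N^+(v)}$. The code \emph{saves} $\sum_vt_v-\sum_jp_j$ bits.
\end{Definition}

\begin{Definition}[Optimal rate and savings]
If all $t_v$ equal $t$, the rate of the code is $\sum_jp_j/t$. Its infimum over all $t$ and all codes is $\beta(D,\M)$. The optimal savings are
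\[
s(D,\M)=N-\beta(D,\M).
\]
We define $\beta^{\rm ve}(D,\M)\le\beta(D,\M)$ as the infimum of limiting rates when the messages are independent and uniform, $t\to\infty$, and the error probability need only tend to zero.
\end{Definition}

For $W\subseteq V$, let $D[W]$ be the induced sub-digraph. Its \emph{single-sender} optimal rate is $\beta(D[W])$, and its single-sender savings are
\[
\sigma(W)=|W|-\beta(D[W]).
\]
Both are zero if $W$ is empty.

\subsection{Representation of the senders' message setting}
The \emph{holder set} of $v$ is $\Hold(v)=\{j:v\in\M_j\}$. As in~\cite{ong}, the \emph{message graph} joins two vertices when some sender holds both messages. A nonempty set $W$ is \emph{connected} if it induces a connected subgraph of the message graph.

\begin{Definition}[Common-pool and laminar placements]
A placement has a \emph{common pool} if every message is held by one sender or by all senders. We then write $P_0$ for the common messages and $P_j$ for the private messages of sender $j$. A placement is \emph{laminar} if any two holder sets are disjoint or nested. Its \emph{depth} is the largest number of distinct holder sets in a chain under inclusion.
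\end{Definition}

Every two-sender placement has a common pool. Common-pool placements are the multi-sender setting of~\cite{thapa}, and they are laminar.

\section{The Peeling Bound and the Main Results}
\subsection{The peeling bound}
\begin{Definition}[Peeling]
Start with the single piece $V$. Until no vertex remains, apply one of the following operations to a nonempty piece $W$:
\begin{enumerate}
\item[(i)] \emph{Delete} a vertex of $W$.
\item[(ii)] \emph{Peel} off a nonempty set $R\subseteq W$ such that $D$ has no arc from $R$ to $W\setminus R$.
\item[(iii)] \emph{Split} $W$ into two nonempty pieces such that no sender holds a message from both.
\end{enumerate}
Let $Z$ be the set of deleted vertices and $R_1,\dots,R_m$ the peeled sets. The \emph{value} of the peeling is $\sum_i\beta(D[R_i])$. The largest value of a peeling is $L=L(D,\M)$.
\end{Definition}

The sets $Z,R_1,\dots,R_m$ partition $V$, so
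\begin{equation}\label{eq:cost}
N-L=\min_{\text{peelings}}\Big\{|Z|+\sum_i\sigma(R_i)\Big\}.
\end{equation}
We call the expression in braces the \emph{cost} of the peeling.

For a common pool, a simpler expression suffices. Define
\begin{equation}\label{eq:L0}
L_0=\max\Big\{\beta(D[R])+\sum_{j=1}^k\beta(D[Q_j])\Big\},
\end{equation}
where $R\subseteq V$, $Q_j\subseteq P_j\setminus R$, and there is no arc from $R$ to any $Q_j$. We have $L_0\le L$: delete all other vertices, peel $R$, and then split and peel the sets $Q_j$.

\subsection{Main results}
\begin{Theorem}[Lower bound]\label{thm:converse}
For every $D$ and $\M$, we have $\beta^{\rm ve}(D,\M)\ge L$.
\end{Theorem}

\begin{Theorem}[Two senders, or a common pool]\label{thm:pool}
If $\M$ has a common pool, then for every $D$,
\[
\frac{N-L_0}{\kappa}\le s(D,\M)\le N-L\le N-L_0,\qquad \kappa=\tfrac32(1+\ln3)<3.15 .
\]
\end{Theorem}

\begin{Theorem}[Arbitrary placements]\label{thm:general}
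For every $D$ and $\M$,
\[
\frac{N-L}{\kappa}\le s(D,\M)\le N-L
\]
with $\kappa=8k\ln k$. If $\M$ is laminar of depth $h$, this also holds with $\kappa=2+4\ln(h+1)$.
\end{Theorem}

\begin{Theorem}[Dependence on $k$]\label{thm:gap}
For every odd $k\ge5$, there is a problem with $k$ senders such that $1\le s(D,\M)\le2$ and $N-L\ge(k+1)/2$.
\end{Theorem}

\begin{Example}\label{ex:three}
Write $(v|A)$ to mean $N^+(v)=A$. Take $(1|2),(2|1)$ with the two messages at different senders. A single sender saves one transmission. Splitting gives $L=2$, so the two senders save nothing.

Now add a common message with $(3|1)$, as in~\cite{thapa}. Neither sender holds a cycle, and the new vertex lies on no cycle. However, $x_1\oplus x_3$ and $x_2\oplus x_3$ form a code, so $\beta(D,\M)=L=2$ and one transmission is saved. Disjoint copies of the two problems give the values $N/2$ and $N/3$ in the introduction.
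\end{Example}

\begin{Remark}
In every fully-participated two-sender case, the rate found in~\cite{thapa,aru1} is attained by a choice in~\eqref{eq:L0}, so it equals $L_0$. Example~\ref{ex:five} shows that equality can fail under partial participation.
\end{Remark}

\section{Storage Codes and Their Use by Several Senders}
\subsection{A review of storage codes}
\begin{Definition}[Storage code]
A storage code on $W\subseteq V$ is a nonempty set $C\subseteq\prod_{v\in W}\{0,1\}^{t_v}$ in which, for each $v\in W$, two words that agree on $N^+(v)\cap W$ also agree at $v$. It is \emph{determined by} $P\subseteq W$ if distinct words differ on $P$.
\end{Definition}

Nonempty subsets and Cartesian powers of storage codes are storage codes. When all $t_v=t$, storage codes are the independent sets of the confusion graph. We use the known duality~\cite{alon,mazumdar}
\begin{equation}\label{eq:dual}
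\sigma(W)=\sup\Big\{\frac{\log|C|}{t}:\ t\ge1,\ C\text{ a storage code on $W$ with $t$-bit symbols}\Big\}.
\end{equation}

We also use two forms of the Slepian--Wolf theorem~\cite{sw,cover}. Take $n$ independent copies of finite random variables, and let $\epsilon>0$. First, $X^n$ can be recovered from $X'^n$ and a function of $X^n$ with $\lceil n(H(X|X')+\epsilon)\rceil$ bits. Second, $(X_1^n,\dots,X_m^n)$ can be recovered from separate functions of the $X_u^n$ with $\lceil n(H(X_u|X_1,\dots,X_{u-1})+\epsilon)\rceil$ bits. In both cases the error probability tends to zero as $n\to\infty$.

\subsection{Prices of messages}
\begin{Lemma}\label{lem:price}
There are numbers $y_v\ge0$ with $\sum_vy_v\le s(D,\M)$ such that every index code, with any message lengths $(t_v)$, saves at most $\sum_vy_vt_v$ bits.
\end{Lemma}
\begin{IEEEproof}
Take finitely many codes, where code $i$ has lengths $(t_{i,v})$ and saves $b_i>0$ bits. Suppose that $\lambda_i\ge0$ and $\sum_i\lambda_it_{i,v}\le1$ for all $v$. On $t$-bit messages, run $\lfloor\lambda_it\rfloor$ copies of each code $i$ on disjoint bits, and send the other bits uncoded. Letting $t\to\infty$ gives $\sum_i\lambda_ib_i\le s(D,\M)$.

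By linear programming duality, the compact set $\{y\ge0:\sum_vy_v\le s(D,\M)\}$ contains a point with $\sum_vy_vt_{i,v}\ge b_i$ for all $i$. Each code thus imposes a closed condition, and any finitely many of these can be met. By compactness, all can be met.
\end{IEEEproof}

Fix such \emph{prices} $y$, and write $y(U)=\sum_{v\in U}y_v$. For $P\subseteq W\subseteq V$, define
\[
\varphi_W(P)=\inf_C\frac{\sum_{v\in W}y_vt_v}{\log|C|},
\]
where $C$ ranges over storage codes on $W$ that are determined by $P$ and have $|C|\ge2$. For $u\in W$, let $d_W(P,u)$ be the least price of a directed path in $D[W]$ from $P$ to $u$. Here the price of a path counts all its vertices except the last, so $d_W(P,u)=0$ for $u\in P$. An infimum over the empty set is $\infty$.

\subsection{A few lemmas on moving and joining storage codes}
\begin{Lemma}[Moving a code]\label{lem:route}
Let $P,U\subseteq W$ with $\sigma(U)>0$, and suppose that $d_W(P,u)\le r<\infty$ for all $u\in U$. Then
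\[
\varphi_W(P)\le\frac{y(U)}{\sigma(U)}+r .
\]
\end{Lemma}
\begin{IEEEproof}
Let $C$ be a storage code on $U$ with $t$-bit symbols and $|C|\ge2$. Let $X$ be uniform on $C$, and put $H_u=H(X_u\mid X_w,\ w\in U,\ w<u)$. Then $\sum_uH_u=\log|C|$.

For large $n$, the Slepian--Wolf theorem gives functions $b_u(X_u^n)$ of $\lceil n(H_u+\epsilon)\rceil$ bits from which $X^n$ is recovered with probability at least $1/2$. Let $C'\subseteq C^n$ consist of the correctly recovered words. It is a storage code, $|C'|\ge|C|^n/2$, and the values $(b_u)_{u\in U}$ identify its words.

For each $u\in U$, choose a path from $P$ to $u$ of price at most $r$. Extend each word of $C'$ to $W$ as follows. Vertices of $U$ keep their symbols, and other vertices start with the empty string. For each $u$, append $b_u$ to the symbol of every vertex on its path except $u$.

The original symbol of a vertex is still a function of its out-neighbors' symbols. Each appended $b_u$ is a function of the symbol at the next vertex of the path. So the extended words form a storage code on $W$. The first vertex of each path determines $b_u$, so this code is determined by $P$. Hence
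\[
\varphi_W(P)\le\frac{nt\,y(U)+r\sum_u\lceil n(H_u+\epsilon)\rceil}{n\log|C|-1}.
\]
Let $n\to\infty$ and $\epsilon\to0$, and then optimize $C$ using~\eqref{eq:dual}.
\end{IEEEproof}

\begin{Lemma}[Joining codes]\label{lem:join}
Let $F_1,\dots,F_a$ be nonempty sets of senders whose intersection graph is connected. Suppose that every message of $W$ has a holder in $F_1\cup\dots\cup F_a$. For each $i$, let $A_i\subseteq W$ consist of messages held by every sender in $F_i$. Then
\begin{equation}\label{eq:join}
\sum_{i=1}^a\varphi_W(A_i)\ge1 .
\end{equation}
\end{Lemma}
\begin{IEEEproof}
See Appendix~\ref{app:join}.
\end{IEEEproof}

In the construction behind Lemma~\ref{lem:join}, each group $F_i$ reads a codeword from its shared messages. Different groups read different codewords. For a linear code, it would suffice to announce their differences. For a general code, the senders announce permutations of time slots that carry one codeword to another, which costs asymptotically the same number of bits.

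If sender $j$ holds all of $W$, apply Lemma~\ref{lem:join} with $a=1$, $F_1=\{j\}$ and $A_1=W$. Together with Lemma~\ref{lem:route} for $r=0$, this gives
\begin{equation}\label{eq:private}
\sigma(W)\le y(W).
\end{equation}

\begin{Lemma}[Removing a ball]\label{lem:ball}
Suppose that $0\le r<\theta\le\varphi_W(P)$ with $\theta$ finite. Write $d(u)=d_W(P,u)$, and let
\[
R=\{u\in W:d(u)+y_u\le r\},\qquad Z=\{u\in W:d(u)\le r<d(u)+y_u\}.
\]
Then $P\subseteq R\cup Z$, there is no arc from $R$ to $W\setminus(R\cup Z)$, and
\begin{equation}\label{eq:ball}
\sigma(R)\le\frac{y(R)}{\theta-r}.
\end{equation}
\end{Lemma}
\begin{IEEEproof}
The set $R\cup Z$ equals $\{u\in W:d(u)\le r\}$, so it contains $P$. If $u\in R$ has an arc to $w\in W$, then $d(w)\le d(u)+y_u\le r$. Finally, if $\sigma(R)>0$, Lemma~\ref{lem:route} gives $\theta\le y(R)/\sigma(R)+r$.
\end{IEEEproof}

\section{The Optimal Savings for Two Senders and for a Common Pool}
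\subsection{Lower bounds on the rate}
This subsection applies to all placements.

\begin{Lemma}\label{lem:entropy}
Any jointly distributed $t$-bit strings $(X_v)_{v\in R}$ satisfy
\[
H(X_R)\le t\,\sigma(R)+\sum_{v\in R}H(X_v\mid X_{N^+(v)\cap R}).
\]
\end{Lemma}
\begin{IEEEproof}
Write $H_v$ for the term of $v$ in the sum, and take $n$ independent copies. There are functions $f_v(X_v^n)$ of $\lceil n(H_v+\epsilon)\rceil$ bits such that, with probability tending to one, every $X_v^n$ is recovered from $f_v$ and $X^n_{N^+(v)\cap R}$. By the asymptotic equipartition property, for large $n$ this event has at least $2^{n(H(X_R)-\epsilon)}$ outcomes. Those outcomes with prescribed values of all $f_v$, if there are any, form a storage code with $nt$-bit symbols. By~\eqref{eq:dual} there are at most $2^{nt\sigma(R)}$ of them. Compare the two counts, and let $n\to\infty$ and $\epsilon\to0$.
\end{IEEEproof}

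\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
Let $L(W)$ be the peeling bound of the problem induced on $W$. Take independent uniform $t$-bit messages $X_W$ and arbitrary encoders for this problem, with no requirement that decoding succeeds. Let $Y$ be the tuple of broadcasts. We prove by induction on $|W|$ that
\begin{equation}\label{eq:potential}
H(Y)+\sum_{v\in W}e_v\ge tL(W),\qquad e_v=H(X_v\mid X_{N^+(v)\cap W},Y).
\end{equation}
The empty set is trivial. For nonempty $R\subseteq W$, each fixed value of $X_R$ gives encoders for the problem on $W\setminus R$. Average the induction hypothesis over these values. Since conditioning does not increase entropy,
\begin{equation}\label{eq:rest}
H(Y\mid X_R)+\sum_{v\in W\setminus R}e_v\ge tL(W\setminus R).
\end{equation}

Consider the first operation of an optimal peeling of $W$. If it deletes $v$, then~\eqref{eq:rest} with $R=\{v\}$ proves~\eqref{eq:potential}.

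If it peels $R$, then $N^+(v)\cap W\subseteq R$ for all $v\in R$. Apply Lemma~\ref{lem:entropy} conditionally on each value of $Y$. This gives $H(X_R|Y)\le t\sigma(R)+\sum_{v\in R}e_v$, that is,
\[
I(X_R;Y)+\sum_{v\in R}e_v\ge t\beta(D[R]).
\]
Adding~\eqref{eq:rest} proves~\eqref{eq:potential}.

If it splits $W$ into $W'$ and $W''$, then $Y=(Y',Y'')$, where $Y'$ depends only on $X_{W'}$ and $Y''$ only on $X_{W''}$. The pairs $(X_{W'},Y')$ and $(X_{W''},Y'')$ are independent. So the left side of~\eqref{eq:potential} is the sum of the corresponding expressions for $W'$ and $W''$, and the induction is complete.

For codes on $V$ with vanishing error, Fano's inequality gives $\sum_ve_v=o(t)$. Since $\sum_jp_j\ge H(Y)$, the theorem follows.
\end{IEEEproof}

\subsection{Achievable savings for a common pool}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:pool}]
The upper bounds follow from Theorem~\ref{thm:converse} and $L_0\le L$.

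Apply Lemma~\ref{lem:join} with $W=V$, $a=1$, $F_1$ the set of all senders, and $A_1=P_0$. It gives $\varphi_V(P_0)\ge1$. Choose $r$ uniformly from $[0,2/3]$, and let $R$ and $Z$ be given by Lemma~\ref{lem:ball} with $P=P_0$ and $\theta=1$. Put $Q_j=P_j\setminus(R\cup Z)$.

The sets $Z,R,Q_1,\dots,Q_k$ partition $V$, and there is no arc from $R$ to any $Q_j$. By~\eqref{eq:private} and~\eqref{eq:ball},
\[
N-L_0\le|Z|+\sigma(R)+\sum_j\sigma(Q_j)\le|Z|+\frac{y(V)}{1-r}.
\]
A vertex $u$ lies in $Z$ only when $r$ falls in an interval of length $y_u$. Hence $\mathbb E|Z|\le\frac32y(V)$. Also $\mathbb E[1/(1-r)]=\frac32\ln3$. Taking expectations and using $y(V)\le s(D,\M)$ completes the proof.
\end{IEEEproof}

\subsection{The peeling bound need not be exact}
\begin{Definition}[Tied set]
A set $S\subseteq V$ is \emph{tied} if it is connected and each of its vertices has an out-neighbor in $S$.
\end{Definition}

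A tied set saves one transmission, by the spanning-tree code of~\cite{ong}. For each edge of a spanning tree of its message graph, a sender broadcasts the XOR of the two end messages. Any one message of $S$ then reveals all the others.

\begin{Lemma}\label{lem:tied}
Suppose that a peeling deletes no vertex of a tied set $S$. Then some peeled set contains a vertex $v\in S$ and all vertices reachable from $v$ in $D[S]$.
\end{Lemma}
\begin{IEEEproof}
Since $S$ is connected, it stays inside one piece until a peeled set $R$ first meets it. No arc leads from $R$ to the rest of that piece.
\end{IEEEproof}

We will also use that $\sigma(R)$ is at least the number of cycles in any vertex-disjoint family of cycles of $D[R]$.

\begin{Example}\label{ex:five}
Take $(1|2),(2|1,3),(3|2,4),(4|3),(5|1,2,3,4)$, with $\M_1=\{2,3,5\}$ and $\M_2=\{1,4,5\}$. We show that $s(D,\M)=3/2$ and $N-L=2$.

The sets $\{2,3\}$, $\{1,2,5\}$ and $\{3,4,5\}$ are tied, and no vertex lies in all three. Using each on half of the bits saves $3/2$.

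For the converse, take a code with broadcast $Y$ and uniform messages, and put $f(A)=H(X_A|Y)/t$. Given $(Y,X_5)$, the pair $(X_1,X_4)$ is independent of $(X_2,X_3)$ and is also a function of it. Hence $f(1,4)\le f(5)\le1$. The decoding conditions give
\[
f(V)=f(1,3)\le f(1,4)+f(3,4)-f(4)\le f(1,4)+1-f(4).
\]
By symmetry, $f(V)\le f(1,4)+1-f(1)$. Adding the two bounds yields $2f(V)\le2+f(1,4)\le3$. Thus $H(Y)\ge7t/2$.

Now apply Lemma~\ref{lem:tied}. If a peeling deletes nothing, each of the cycles $\{1,2\}$ and $\{3,4\}$ lies in a peeled set. If it deletes one vertex, some tied set is untouched, so some cycle lies in a peeled set. Every peeling therefore costs at least two. Deleting vertices $2$ and $3$ leaves an acyclic digraph and attains this cost.
\end{Example}

\section{Generalizing the Result to Arbitrary Placements}
We now remove balls repeatedly. A vertex can be exposed to many of them, so we use truncated exponential radii, as in~\cite{bartal}.

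\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
The upper bound is Theorem~\ref{thm:converse}. For the lower bound, set
\[
(a,q)=\Big(k-1,\binom k2\Big)\ \text{ in the general case},\qquad (a,q)=(1,h)\ \text{ in the laminar case}.
\]
We construct a random peeling. Whenever a piece is not connected, split it into its connected components. For a connected piece $W$, we choose a nonempty set $P\subseteq W$ with $\varphi_W(P)\ge1/a$, or else peel $W$ at once.

\emph{Choice of $P$ in the general case.} Let $J$ be the set of senders that hold a message of $W$. If $|J|=1$, peel $W$, at cost at most $y(W)$ by~\eqref{eq:private}.

Otherwise, join two senders of $J$ when they share a message of $W$. This graph is connected because $W$ is. Take the edges of a spanning tree as the sets $F_i$ of Lemma~\ref{lem:join}, and let $A_i$ be the set of all messages of $W$ held by both senders of $F_i$. There are at most $k-1$ edges, so some $A_i$ has $\varphi_W(A_i)\ge1/a$. Take $P=A_i$.

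\emph{Choice of $P$ in the laminar case.} The maximal holder sets among the vertices of $W$ are pairwise disjoint. Since $W$ is connected, there is only one, say $F$. Take $P=\{v\in W:\Hold(v)=F\}$. Lemma~\ref{lem:join} with the single set $F$ gives $\varphi_W(P)\ge1$.

\emph{One round.} Put $\lambda=2a\ln(q+1)$. Draw a fresh radius $r\in[0,1/(2a)]$ with density
\[
p(x)=\frac{q+1}{q}\,\lambda e^{-\lambda x}.
\]
Apply Lemma~\ref{lem:ball} with $\theta=1/a$. Delete $Z$, and peel $R$ if it is nonempty. The peeled set satisfies $\sigma(R)\le2a\,y(R)$. All of $P$ is removed, so the process terminates.

Each vertex belongs to the processed piece in at most $q$ rounds. In the general case, these rounds use distinct pairs of senders, since a round removes all messages of the piece that its pair shares. In the laminar case, their sets $F$ form a strictly decreasing chain of holder sets.

\emph{Expected cost.} Direct integration shows that
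\[
p(x)=\lambda\big(\Pr[r\ge x]+1/q\big)\qquad\text{for }0\le x\le1/(2a).
\]
Fix a vertex $u$, and condition on the history before a round whose piece contains $u$. The vertex is removed exactly when $r\ge d(u)$. It is deleted exactly when $d(u)\le r<d(u)+y_u$. Since $p$ is decreasing,
\[
\Pr[u\text{ is deleted in this round}]\le\lambda y_u\big(\Pr[u\text{ is removed in this round}]+1/q\big).
\]
This also holds when $d(u)>1/(2a)$, since the left side is then zero.

The vertex is removed only once and takes part in at most $q$ rounds. Averaging over histories and summing over its rounds, we find that it is deleted with probability at most $2\lambda y_u$. The peeled sets are disjoint, so they cost at most $2a\,y(V)$ in total. By~\eqref{eq:cost} and Lemma~\ref{lem:price},
\[
N-L\le(2a+2\lambda)\,y(V)\le a\big(2+4\ln(q+1)\big)\,s(D,\M).
\]
This is the laminar claim. In the general case $q+1\le k^2/2$, so $2+4\ln(q+1)\le8\ln k$.
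\end{IEEEproof}

The factor $k$ enters through the size of the spanning tree of senders. Theorem~\ref{thm:gap}, proved in Appendix~\ref{app:gap}, shows that it cannot be avoided.

\section{Discussions}
Throughout this section, $\kappa$ is any factor from Theorem~\ref{thm:pool} or~\ref{thm:general} that applies to the placement.

\subsection{The role of decoding errors}
Liu et al.~\cite{liu} asked whether zero error and vanishing error give the same capacity region with several senders. Our results bound the possible difference in savings.

\begin{Corollary}\label{cor:ve}
For every $D$ and $\M$, we have $N-\beta^{\rm ve}(D,\M)\le\kappa\,s(D,\M)$.
\end{Corollary}
\begin{IEEEproof}
By Theorem~\ref{thm:converse} the left side is at most $N-L$, which is at most $\kappa\,s(D,\M)$.
\end{IEEEproof}

\subsection{Tied sets take the place of cycles}
Let $\nu$ be the largest total weight that can be put on tied sets so that each vertex lies in sets of total weight at most one. Splitting the messages and using spanning-tree codes achieves savings $\nu$. Every transmitted bit is then a message bit or the XOR of two message bits.

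\begin{Corollary}\label{cor:xor}
There is a function $g(N)=O(\log N\log\log N)$ such that every problem satisfies
\[
\nu\le s(D,\M)\le N-L\le\kappa\,g(N)\,\nu .
\]
In particular, $\beta(D,\M)<N$ if and only if there is a tied set. For laminar placements, which include all two-sender placements, an optimal fractional packing of tied sets can be found in polynomial time.
\end{Corollary}
\begin{IEEEproof}
Seymour's theorem~\cite{seymour} provides such a function $g\ge1$ with the following property. Suppose that a digraph on at most $N$ vertices has nonnegative vertex weights of total $w$, and every cycle has weight at least one. Then deleting at most $g(N)w$ vertices makes it acyclic. By the acyclic-subgraph bound~\cite{baryossef}, its single-sender savings are at most $g(N)w$.

By duality, there are prices $y\ge0$ with $y(V)=\nu$ and $y(S)\ge1$ for every tied set $S$. Use these prices, and redefine $\varphi_W(P)$ as the least price of a set $S\subseteq W$ that meets $P$ and in which every vertex has an out-neighbor in $S$.

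Inequality~\eqref{eq:join} still holds, because the union of such sets for $A_1,\dots,A_a$ is tied. To see that it is connected, choose in it a vertex of each $A_i$. The chosen vertices for intersecting $F_i$ share a holder, and every other vertex of $W$ shares a holder with a chosen vertex.

A cycle held by one sender is tied, so it has price at least one. A cycle in the set $R$ of Lemma~\ref{lem:ball} has price at least $\theta-r$, since it can be reached from $P$ by a path of price at most $r$. Hence~\eqref{eq:private} and~\eqref{eq:ball} hold with their right sides multiplied by $g(N)$. The proofs of Theorems~\ref{thm:pool} and~\ref{thm:general} use $\varphi$ only through these three inequalities. They now give $N-L\le\kappa g(N)y(V)$.

In a laminar placement, a tied set contains a vertex $v$ whose holder set contains those of all its other vertices. Thus it lies in $W_v=\{u:\Hold(u)\subseteq\Hold(v)\}$, and it contains a path from $v$ to a cycle. Conversely, a path from $v$ to a cycle in $D[W_v]$, together with that cycle, is tied. A cheapest tied set can therefore be found by shortest-path computations. This is a separation oracle for the dual program, so the ellipsoid method~\cite{gls} solves the packing program in polynomial time.
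\end{IEEEproof}

\section{Concluding Remarks and Open Problems}
For a fixed number of senders, the savings of every unicast problem are determined within a constant factor by the peeling bound, which uses only the digraph, the placement and single-sender rates of induced sub-problems. This is an approximate answer to the questions of~\cite{thapa} on partial participation and on general placements. It does not determine the exact rate. The following problems remain.
\begin{itemize}
\item \textbf{The best factor for two senders:} By Example~\ref{ex:five} and Theorem~\ref{thm:pool}, it lies between $4/3$ and $3.15$.
\item \textbf{The logarithmic factors:} For arbitrary placements, the best factor is between $\Omega(k)$ and $O(k\log k)$. For laminar placements, we do not know whether it must grow with the depth.
\item \textbf{Several receivers per message:} Lemma~\ref{lem:route} uses that each message has one receiver. The groupcast case needs a different argument.
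\end{itemize}

\appendices
\section{Proof of Lemma~\ref{lem:join}}\label{app:join}
Assume that every $\varphi_W(A_i)$ is finite, and let $\epsilon>0$. We construct an index code and apply Lemma~\ref{lem:price}.

\subsection{Preparation}
For each $i$, choose a storage code on $W$ that is determined by $A_i$ and whose ratio is within $\epsilon/2$ of $\varphi_W(A_i)$. Take an integer $M$. Replace each code by its smallest Cartesian power with at least $M$ words, and keep exactly $M$ of them. If $M$ is large enough, the resulting symbol lengths $t_{i,v}$ satisfy
\begin{equation}\label{eq:equalsize}
\sum_{v\in W}y_vt_{i,v}\le\big(\varphi_W(A_i)+\epsilon\big)\log M .
\end{equation}
Number the words of each code arbitrarily. Let $c_{i,v}(\mu)$ be the symbol at $v$ of word $\mu$ in code $i$.

Let $n$ be a multiple of $M$. Let $T\subseteq\{1,\dots,M\}^n$ consist of the sequences in which every value occurs $n/M$ times. Then $\log|T|=n\log M-O(\log n)$. Here and below, everything except $n$ is fixed.

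For $z\in T$, put $c_{i,v}(z)=(c_{i,v}(z_1),\dots,c_{i,v}(z_n))$. Permutations $\pi$ of the $n$ positions act transitively on $T$, and
\begin{equation}\label{eq:equiv}
c_{i,v}(\pi z)=\pi c_{i,v}(z).
\end{equation}

We fix two kinds of lists in advance.
\begin{enumerate}
\item[(i)] Let $G_i=\prod_{v\in A_i}\{0,1\}^{nt_{i,v}}$, a group under XOR. Since code $i$ is determined by $A_i$, the set $E_i=\{(c_{i,v}(z))_{v\in A_i}:z\in T\}$ has $|T|$ elements. A random translate of $E_i$ contains a given point with probability $|T|/|G_i|$. By the union bound, some list of $\lfloor(|G_i|/|T|)\ln|G_i|\rfloor+1$ translates covers $G_i$.
\item[(ii)] A random permutation maps a given $z\in T$ to a given $z'\in T$ with probability $1/|T|$. By the union bound, some list of $\lfloor2|T|\ln|T|\rfloor+1$ permutations contains such a map for every pair $(z,z')$.
\end{enumerate}
An entry of a list in (i) can be named with $\log|G_i|-\log|T|+O(\log n)$ bits. An entry of the list in (ii) can be named with $\log|T|+O(\log n)$ bits.

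\subsection{Encoding}
For $v\in W$, the message $x_v$ consists of parts $x_{i,v}$ of $nt_{i,v}$ bits, for $1\le i\le a$. Messages outside $W$ have length zero. There are three kinds of broadcasts.
\begin{enumerate}
\item Every sender in $F_i$ finds the first listed translate $o_i\oplus E_i$ that contains $(x_{i,v})_{v\in A_i}$. It obtains the unique $z^{(i)}\in T$ such that
\[
x_{i,v}=o_{i,v}\oplus c_{i,v}(z^{(i)})\qquad\text{for all }v\in A_i .
\]
All senders in $F_i$ obtain the same $z^{(i)}$. A designated one names the translate.
\item Fix a spanning tree of the intersection graph of $F_1,\dots,F_a$. For each edge $\{i,i'\}$ with $i<i'$, a designated sender in $F_i\cap F_{i'}$ names a listed permutation that maps $z^{(i)}$ to $z^{(i')}$.
\item For each $i$ and each $v\in W\setminus A_i$, fix an index $i'$ and a holder of $v$ in $F_{i'}$. This sender broadcasts $o_{i,v}=x_{i,v}\oplus c_{i,v}(z^{(i')})$.
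\end{enumerate}
Each broadcast depends only on the messages of its sender.

\subsection{Decoding and codelength}
By composing the announced permutations and their inverses along the tree, every receiver obtains for each $i$ a permutation that maps $z^{(1)}$ to $z^{(i)}$. By~\eqref{eq:equiv}, it therefore knows, for every $i$ and every $v\in W$, a string $o_{i,v}$ and a permutation $\pi_{i,v}$ such that
\begin{equation}\label{eq:decode}
x_{i,v}=o_{i,v}\oplus\pi_{i,v}\,c_{i,v}(z^{(1)}).
\end{equation}
Receiver $v$ inverts~\eqref{eq:decode} for each $w\in N^+(v)\cap W$ and obtains $c_{i,w}(z^{(1)})$. The storage-code property gives $c_{i,v}(z^{(1)})$, one position at a time. Then~\eqref{eq:decode} gives $x_{i,v}$. So the code has zero error.

Compared with uncoded transmission, the first kind of broadcast saves $a\log|T|-O(\log n)$ bits. The second kind costs $(a-1)\log|T|+O(\log n)$ bits, and the third has the uncoded length. The code thus saves at least $n\log M-O(\log n)$ bits. Lemma~\ref{lem:price} and~\eqref{eq:equalsize} give
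\[
n\log M-O(\log n)\le n\sum_{i,v}y_vt_{i,v}\le n\log M\sum_{i=1}^a\big(\varphi_W(A_i)+\epsilon\big).
\]
Letting $n\to\infty$ and then $\epsilon\to0$ proves~\eqref{eq:join}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
Let $m=k-1$, an even number that is at least four. For each $T\subseteq\{1,\dots,m\}$ with $|T|=m/2$, take a directed cycle $C_T$ on new vertices $b_{T,j}$, $j\in T$. Add vertices $u_1,\dots,u_m$, each with an arc to every cycle vertex. There are no other arcs.

For $1\le j\le m$, sender $j$ holds $u_j$ and the set $B_j=\{b_{T,j}:T\ni j\}$. Sender $m+1$ holds $u_1,\dots,u_m$. Each set $S_T=V(C_T)\cup\{u_j:j\in T\}$ is tied, so $s(D,\M)\ge1$.

\emph{The savings are at most two.} Take a code with uniform $t$-bit messages and broadcast $Y$. Let $U_T$ be the tuple of messages on $C_T$. Given $Y$, any one message on this cycle determines $U_T$.

Fix $j$. The broadcast of sender $j$ depends only on $X_{u_j}$ and $X_{B_j}$, and no other broadcast depends on $X_{B_j}$. Hence, given $(Y,X_{u_j})$, the tuple $X_{B_j}$ is independent of all other messages. If $j\in T$, the cycle $C_T$ has a vertex in $B_j$ and a vertex outside it. So $U_T$ is a function of each of two conditionally independent tuples, and $H(U_T\mid Y,X_{u_j})=0$. It follows that
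\[
H\big((U_T)_{T\ni j}\mid Y\big)\le t\qquad\text{for every }j .
\]

Shearer's inequality~\cite{shearer} states that if each coordinate of a random vector lies in at least $c$ of a list of coordinate sets, then the entropies of these sets sum to at least $c$ times the entropy of the vector. Each $T$ contains $m/2$ indices, so $H((U_T)_T\mid Y)\le2t$. The cycle messages and $Y$ determine every $X_{u_j}$. Therefore $H(X_V|Y)\le2t$ and $H(Y)\ge(N-2)t$.

\emph{Every peeling costs at least $m/2+1$.} Suppose that a peeling deletes $z$ of the vertices $u_j$. We may assume $z\le m/2$. The number of sets $T$ that avoid the indices of these vertices is
\[
\binom{m-z}{m/2}\ge\frac m2-z+1 .
\]
For each such $T$, either a vertex of $C_T$ is deleted, or no vertex of $S_T$ is deleted. In the second case, Lemma~\ref{lem:tied} shows that $C_T$ lies in one peeled set, because every vertex of $S_T$ reaches all of $C_T$. The cycles are vertex-disjoint, so each such $T$ adds at least one to the cost~\eqref{eq:cost}. The total is at least $z+(m/2-z+1)=(k+1)/2$. \hfill$\square$

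\end{document}
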